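# Meta Inverse Constrained Reinforcement Learning: A Short Convergence Proof and a Corrected Iteration Count

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper revisits the convergence theorem for meta inverse constrained reinforcement learning (Liu & Zhu, 2024, Theorem 1). We give a short, self-contained proof based on one lemma about contractions, applied to the soft Bellman equation and to the two inner loops of the algorithm. With the original assumptions and step sizes, we obtain the original error bound and, for fixed algorithm parameters, the iteration complexity $O(1/\epsilon^2)$. The explicit count $\min\{C_1,C_2\}/(B\epsilon^2)$ printed in that theorem is false. We correct it and show by example that the correction is necessary.

## 1 Introduction

Inverse constrained reinforcement learning (ICRL) infers an expert's reward and cost functions from demonstrations. To make this possible with few demonstrations, Liu & Zhu (2024) introduce M-ICRL, which learns a meta-prior for each function from related tasks. Their main convergence result, Theorem 1, states that the expected gradient norm of the meta-objective falls below $\epsilon$, up to an explicit approximation error, within $O(1/\epsilon^2)$ iterations.

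Their proof expands policy derivatives along trajectories, differentiates the lower-level solution three times by hand, and follows each source of error separately. It uses six lemmas, three claims and a bias estimate from Fallah et al. (2020). However, the value function, the cost adaptation and the inverse-Hessian product are all fixed points of contractions. This suggests treating them by a single argument.

**Related works.** The closest work is Liu & Zhu (2024), and we know of no other proof of their theorem. The tools we use have the following origins. Convergence of the derivatives of fixed-point iterates is classical (Gilbert, 1992; Griewank et al., 1993). Grazzi et al. (2020) treat both inner loops of bi-level optimization as contractions, and our Lemma 1(c) is a perturbed version of their estimate for differentiated iterates. Viewing a finite difference as a derivative of the numerical scheme itself is the idea of internal numerical differentiation (Bock, 1981). Fallah et al. (2020) analyze finite-difference meta-gradients. The relations between soft values and likelihoods are standard (Haarnoja et al., 2017; Zeng et al., 2022). Our last step is the usual descent argument for stochastic gradients (Ghadimi & Lan, 2013), with bias as in Ajalloeian & Stich (2020). We prove everything we need from these works.

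**Contribution statement.** First, we prove the convergence guarantee with three short lemmas and a descent step. Smoothness, truncation error and sampling error are handled together, and no third or fourth derivative is computed. Second, we show that the printed iteration count is false and replace it by one whose exponent is optimal. This formula is the only part of the theorem that we change. The separate generalization results of Liu & Zhu are not considered here.

## 2 Problem formulation

This section recalls the setting of Liu & Zhu (2024).

### 2.1 Single task: ICRL

The tasks share a state set $\mathcal S$, an action set $\mathcal A$ of finite positive measure, a transition kernel $P$, an initial distribution $P_0$ and a discount factor $\gamma\in(0,1)$. Task $i$ has an expert policy $\pi_i$. Write $J_f(\pi)=E_\pi\sum_{t\ge0}\gamma^tf(s_t,a_t)$, and let $H(\pi)=-J_{\log\pi}(\pi)$ be the causal entropy.

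For $z=(\theta,\omega)\in\mathbb R^d$, put $R_z=r_\theta-c_\omega$. The constrained soft Bellman policy $\pi_z$ is defined by
$$Q_z=R_z+\gamma PV_z,\qquad V_z(s)=\log\int_{\mathcal A}e^{Q_z(s,a)}da,\qquad \log\pi_z=Q_z-V_z.\tag{1}$$
The upper-level and lower-level functions are
$$L_i(z)=-J_{\log\pi_z}(\pi_i),\qquad G_i(z)=\max_\pi\{H(\pi)+J_{R_z}(\pi)\}+J_{c_\omega}(\pi_i).$$
Their empirical versions $\hat L_i,\hat G_i$ replace $J_f(\pi_i)$ by its average $\hat J_f$ over a set of independent demonstrations.

### 2.2 Multiple tasks: M-ICRL

Let $\Pi(\theta,\omega)=(\theta,0)$. Given $\lambda>0$ and $\alpha\ge0$, define
$$\eta_i^*(z)=\arg\min_\eta\Big\{G_i(\theta,\eta)+\frac\lambda2\|\eta-\omega\|^2\Big\},\qquad \Phi_i(z)=L_i(\theta,\eta_i^*(z)).$$
M-ICRL minimizes
$$F=\frac1m\sum_{i=1}^mF_i,\qquad F_i(z)=\Phi_i\big(z-\alpha\Pi\nabla\Phi_i(z)\big).\tag{2}$$
By the chain rule, the hyper-gradient is
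$$\nabla F_i(z)=v-\alpha\nabla^2\Phi_i(z)\Pi v,\qquad v=\nabla\Phi_i\big(z-\alpha\Pi\nabla\Phi_i(z)\big).\tag{3}$$

## 3 The algorithm

This section restates Algorithms 1–3 of Liu & Zhu, with their inner step sizes $\tau=\beta=1/\lambda$.

**Partial gradient** (Algorithm 3). Given a lower-level function $g$, an upper-level function $\ell$ and a point $z$, compute
$$\eta_{j+1}=\omega-\lambda^{-1}\nabla_\eta g(\theta,\eta_j),\qquad \eta_0=\omega,\qquad w=(\theta,\eta_K),\tag{4}$$
$$x_{j+1}=\lambda^{-1}\big(\nabla_\eta\ell(w)-\nabla^2_{\eta\eta}g(w)x_j\big),\qquad x_0=0,\tag{5}$$
$$p[g,\ell](z)=\big(\nabla_\theta\ell(w)-\nabla^2_{\theta\eta}g(w)x_{\bar K},\ \lambda x_{\bar K}\big).\tag{6}$$

**Hyper-gradient** (Algorithm 2 and line 4 of Algorithm 1). For task $i$, sample demonstration sets of sizes $D_i^{\rm tr},D_i^{\rm eval},D_i^{\rm h}$. With superscripts indicating the set used, compute
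$$\hat v=p[\hat G_i^{\rm eval},\hat L_i^{\rm eval}]\Big(z-\alpha\Pi\,p[\hat G_i^{\rm tr},\hat L_i^{\rm tr}](z)\Big),\qquad p^{\rm h}=p[\hat G_i^{\rm tr},\hat L_i^{\rm h}],$$
$$\hat h_i(z)=\hat v-\alpha\,\frac{p^{\rm h}(z+\delta\Pi\hat v)-p^{\rm h}(z-\delta\Pi\hat v)}{2\delta}.\tag{7}$$

**Meta-update** (Algorithm 1). Draw $B$ tasks uniformly, let $h_n$ be the average of their estimates $\hat h_i(z_n)$, and set $z_{n+1}=z_n-a_nh_n$.

We make the conventions explicit. All draws are fresh and independent, and the derivatives in (4)–(6) are exact. The source takes training data to be limited and evaluation data to be abundant, which we use only as $D_i^{\rm eval}\ge D_i^{\rm tr}$. The size $D_i^{\rm h}\ge1$ is arbitrary. The source leaves the inner initializations unspecified, and we take the natural ones above. Running $K-1$ or $\bar K-1$ inner steps instead affects only constants.

### 3.1 Challenges of analyzing the hyper-gradients

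(i) The smoothness of $F$ involves four derivatives of the implicitly defined value function.

(ii) Sampling and truncation errors pass through nested loops that reuse the same data.

(iii) Formula (7) divides by $\delta$, so a bound on the error in the values of $p$ alone would lose a factor $1/\delta$.

### 3.2 Main idea to solve the challenges

We compare each computed map with its exact counterpart in both value and first derivative. Smoothness and this kind of closeness are preserved by composition and by iterating a contraction, which resolves (i) and (ii). A difference quotient is an average of first derivatives, which resolves (iii).

## 4 Theoretical analysis

We first state the convergence guarantee and then examine its iteration count. All proofs are in Appendix A.

### 4.1 Convergence guarantee

The following is Assumption 1 of Liu & Zhu.

**Assumption 1.** *The functions $r_\theta(s,a)$, $c_\omega(s,a)$ and their parameter derivatives up to order four are uniformly bounded. In particular, $\|\nabla c_\omega\|\le\bar C_c$ and $\|\nabla^2c_\omega\|\le\tilde C_c$ for positive constants $\bar C_c,\tilde C_c$.*

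Throughout, Assumption 1 holds and, as in the source,
$$\lambda>C_G:=\frac{4\bar C_c^2}{(1-\gamma)^2}+\frac{2\tilde C_c}{1-\gamma}.$$
Here $C_G$ is their constant $C_{\nabla^2_{\eta\eta}G}$. Put $q=C_G/\lambda$. The approximation error in their theorem is
$$b=q^K+q^{\bar K}+\delta+\frac1{\min_i\sqrt{D_i^{\rm tr}}}.$$

The symbols $C$ and $O(\cdot)$ and the word "bounded" refer to deterministic constants. These depend only on $\gamma$, the measure of $\mathcal A$, $d$, the bounds in Assumption 1, $\lambda$ and an upper bound on $\alpha$. They do not depend on $K,\bar K,\delta,B,\epsilon$, the data sets or any iteration index.

**Definition.** A map $u$ from an open convex subset of a Banach space to a Banach space belongs to $\Lambda^k$ if $u,Du,\dots,D^ku$ are all $C$-Lipschitz. For a random map $\hat u$ and a deterministic map $u$ between finite-dimensional spaces, write $\hat u\approx u$ if both belong to $\Lambda^1$ and, at every deterministic point $z$,
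$$E\|\hat u(z)-u(z)\|+E\|D\hat u(z)-Du(z)\|\le Cb.$$

If $u\in\Lambda^k$ with $k\ge1$, then $Du$ is bounded and belongs to $\Lambda^{k-1}$. By the chain and product rules, $\Lambda^k$ is closed under sums, pairs, compositions and products of bounded maps.

**Lemma 1** (Contractions). *Let $Y$ be an open convex subset of a Banach space. Let $T:\mathbb R^d\times Y\to Y$ satisfy $\|D_yT\|\le\kappa$ for a constant $\kappa<1$, and suppose $T(z,\cdot)$ has a fixed point $y^*(z)$ for each $z$.*

*(a) If $T\in\Lambda^k$ with $k\ge1$, then $y^*\in\Lambda^k$.*

*(b) The relation $\approx$ is preserved by sums, pairs, compositions and products of bounded maps. No independence is required.*

*(c) Suppose $\kappa<q$, and let $\hat T\approx T$ take values in $Y$ and satisfy $\|D_y\hat T\|\le\kappa$. Let $y_{j+1}(z)=\hat T(z,y_j(z))$, where $y_0\in\Lambda^1$ and $y_0-y^*$ is bounded. Then $y_j\approx y^*$ whenever $q^j\le b$.*

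Applying Lemma 1 to the Bellman equation gives the regularity of the losses.

**Lemma 2** (Losses). *The functions $L_i,G_i,\hat L_i,\hat G_i$ are bounded and belong to $\Lambda^3$, and $E\nabla\hat L_i=\nabla L_i$. With at least $D_i^{\rm tr}$ demonstrations, $\nabla^j\hat L_i\approx\nabla^jL_i$ and $\nabla^j\hat G_i\approx\nabla^jG_i$ for $j=1,2$. The Hessians of $G_i$ and $\hat G_i$ in the cost parameter have norm at most $\kappa\lambda$ for a constant $\kappa<q$.*

Applying it to the loops (4) and (5) controls the hyper-gradients.

**Lemma 3** (Hyper-gradients). *Each $F_i$ is bounded and belongs to $\Lambda^1$. For every $z$,*
$$\|\hat h_i(z)\|\le C,\qquad\|E\hat h_i(z)-\nabla F_i(z)\|\le Cb.$$

**Theorem 1** (Convergence of M-ICRL). *Let $\epsilon>0$ and $B\ge1$. In each case below,*
$$\min_{n<N}E\|\nabla F(z_n)\|\le\frac1N\sum_{n<N}E\|\nabla F(z_n)\|\le\epsilon+O\Big(q^K+q^{\bar K}+\delta+\frac1{\min_i\sqrt{D_i^{\rm tr}}}\Big).\tag{8}$$

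*(i) Let $a_n=\bar\alpha(n+1)^{-\rho}$, where $\bar\alpha\in(0,1]$ and $\rho\in(\frac12,1)$, and allow constants to depend on $\rho$. Then (8) holds with*
$$N=\Bigg\lceil\Big(\frac{C_\rho}{\bar\alpha(\epsilon+b)^2}\Big)^{\frac1{1-\rho}}\Bigg\rceil\le\Big\lceil\frac{C_*}{\epsilon^2}\Big\rceil,\qquad C_*=\Big(\frac{C_\rho}{\bar\alpha\,b^{2\rho}}\Big)^{\frac1{1-\rho}},\tag{9}$$
*for a constant $C_\rho$.*

*(ii) Let $a_n=c_0\min\{1,B\epsilon^2\}$ for a suitable constant $c_0>0$. Then (8) holds with $N=\lceil C(\epsilon^{-2}+B^{-1}\epsilon^{-4})\rceil$.*

Part (i) covers every step size allowed by Liu & Zhu, since they require $\bar\alpha\le2/(C_f+2)<1$. The factor $C_*$ is independent of $\epsilon$ and $B$, but grows as $b$ decreases. Their constants also depend on the inner accuracy, through $C_f$. Part (ii) gives $O(1/\epsilon^2)$ iterations with a constant independent of $b$ when $B\ge\epsilon^{-2}$.

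### 4.2 Tightness analysis

**Proposition 1.** *Fix $\rho\in(\frac12,1)$ and $\sigma\in(\frac{1-\rho}2,1-\rho)$. There are an instance satisfying Assumption 1 and a constant $c>0$ such that, with the step sizes of Theorem 1(i),*
$$\|\nabla F(z_n)\|\ge c(n+1)^{-\sigma}\qquad(n\ge0)$$
*for all $\bar\alpha\in(0,1]$, $B,K,\bar K,\delta$ and all sample sizes.*

This refutes the printed count $N=\min\{C_1,C_2\}/(B\epsilon^2)$. The constant $C_2$ of Liu & Zhu (Appendix A.9) is bounded independently of $B$ and $N$. Choose $\epsilon$ and $b$ so small that the right side of (8) is below $c2^{-\sigma}$, and then choose $B$ so large that the printed count is at most one. Neither $z_0$ nor $z_1$ meets the bound.

Moreover, when $b\le\epsilon$, meeting (8) requires $N=\Omega(\epsilon^{-1/\sigma})$. The exponent $1/\sigma$ exceeds $2$ and can be arbitrarily close to $2/(1-\rho)$. Hence the exponent in (9) is optimal, and $C_*$ cannot be made independent of $b$.

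## 5 Conclusion and future works

The convergence of M-ICRL follows from one contraction lemma and a descent inequality. The proof retains the original error bound and corrects the iteration count. Like the original analysis, it treats the soft Bellman policy as exactly computable. Accounting for the error of a sample-based policy solver is a natural next step.

## A Appendix

Sections A.1–A.4 contain the whole convergence proof.

### A.1 Proof of Lemma 1

(a) The fixed point is unique, so the implicit function theorem gives
$$Dy^*(z)=M(z,y^*(z)),\qquad M=(I-D_yT)^{-1}D_zT.$$
The map $A\mapsto(I-A)^{-1}$ and each of its derivatives are bounded on $\|A\|\le\kappa$. Thus $M$ is bounded and belongs to $\Lambda^{k-1}$, and in particular $y^*\in\Lambda^0$. If $y^*\in\Lambda^j$ with $j<k$, the formula gives $Dy^*\in\Lambda^j$, so $y^*\in\Lambda^{j+1}$.

(b) Sums and pairs are immediate. If $\hat f\approx f$ and $\hat u\approx u$, then at a fixed $z$,
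$$\|\hat f(\hat u)-f(u)\|\le C\|\hat u-u\|+\|\hat f(u)-f(u)\|.\tag{10}$$
Both terms have expectation $O(b)$, because $u(z)$ is deterministic. The same holds with $D\hat f,Df$ in place of $\hat f,f$. All first derivatives are bounded, so the chain rule gives $\hat f\circ\hat u\approx f\circ u$. Products are a special case, since multiplication belongs to $\Lambda^1$ on bounded balls.

(c) We have $Dy_{j+1}=D_z\hat T+D_y\hat T\,Dy_j$, with the derivatives of $\hat T$ evaluated at $(z,y_j)$. Hence $\|Dy_{j+1}\|\le C+\kappa\|Dy_j\|$, and $Dy_j$ is bounded uniformly in $j$. The same formula then gives $\operatorname{Lip}(Dy_{j+1})\le C+\kappa\operatorname{Lip}(Dy_j)$. So $y_j\in\Lambda^1$ uniformly in $j$, while $y^*\in\Lambda^1$ by (a).

Fix $z$, and put $e_j=E\|y_j-y^*\|$ and $e_j'=E\|Dy_j-Dy^*\|$. Subtract $y^*=T(z,y^*)$ and its derivative from the recursions for $y_j$ and $Dy_j$. Splitting the differences as in (10) gives
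$$e_{j+1}\le\kappa e_j+Cb,\qquad e'_{j+1}\le\kappa e'_j+Ce_j+Cb.$$
Since $e_0,e_0'\le C$ and $\kappa<q$, it follows that $e_j+e_j'\le C(\kappa^j+j\kappa^{j-1}+b)=O(q^j+b)$. ∎

### A.2 Proof of Lemma 2

**Smoothness.** We work with bounded measurable functions under the supremum norm. By Assumption 1 and Taylor's formula, $z\mapsto R_z$ belongs to $\Lambda^3$.

The map $Q\mapsto\log\int e^{Q(\cdot,a)}da$ is smooth. Its first derivative averages a direction under the density proportional to $e^{Q(s,\cdot)}$, so it has norm one. Its higher derivatives are joint cumulants of the directions under that density, so their norms are bounded in terms of their order alone. Therefore
$$T(z,V)=\log\int e^{R_z+\gamma PV}da$$
belongs to $\Lambda^3$ and is a $\gamma$-contraction in $V$. Its fixed point satisfies $\|V_z\|\le\|T(z,0)\|/(1-\gamma)\le C$. By Lemma 1(a) and (1), $V_z$ and $\log\pi_z$ are bounded $\Lambda^3$ functions of $z$.

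For any policy $\pi$, telescoping (1) gives $J_{\log\pi_z}(\pi)=J_{R_z}(\pi)-E_{P_0}V_z$. Consequently
$$H(\pi)+J_{R_z}(\pi)=E_{P_0}V_z-E_\pi\sum_t\gamma^t\,\mathrm{KL}\big(\pi(\cdot|s_t)\,\|\,\pi_z(\cdot|s_t)\big),$$
so the maximum in $G_i$ equals $E_{P_0}V_z$. All four losses are thus bounded linear functionals of $(V_z,\log\pi_z,c_\omega)$. They are bounded and belong to $\Lambda^3$.

**Sampling.** Bounded linear functionals commute with differentiation. At a fixed point, each entry of a derivative of $\hat L_i$ or $\hat G_i$ of order at most three is therefore an average of independent bounded variables. Its mean is the corresponding entry for $L_i$ or $G_i$. With at least $D_i^{\rm tr}$ demonstrations, its standard deviation is at most $C/\sqrt{D_i^{\rm tr}}\le Cb$.

**Hessian.** Let primes denote derivatives along a unit direction in $\omega$, and let $E_s$ average over $a\sim\pi_z(\cdot|s)$. Differentiating $e^V=\int e^Qda$ gives
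$$V'=E_sQ',\qquad V''+(V')^2=E_s\big[Q''+(Q')^2\big],$$
where $Q'=-c'+\gamma PV'$ and $Q''=-c''+\gamma PV''$. By Jensen's inequality,
$$(V')^2\le E_s[(Q')^2],\qquad (Q')^2\le\frac{\bar C_c^2}{1-\gamma}+\gamma P[(V')^2].$$
With $W=V''+(V')^2$, these give respectively
$$\inf_s V''\ge-\tilde C_c+\gamma\inf_s V'',\qquad \sup_s W\le\tilde C_c+\frac{\bar C_c^2}{1-\gamma}+\gamma\sup_s W.$$
Hence $|V''|\le\bar C_c^2/(1-\gamma)^2+\tilde C_c/(1-\gamma)$. The expert's cost term, exact or empirical, adds at most $\tilde C_c/(1-\gamma)$. The total is strictly less than $C_G=q\lambda$, and we call it $\kappa\lambda$. ∎

**Remark.** The formulas for $\nabla\hat L_i$ in Appendix A.3 of the source are those of $E_{P_0}V_z-\hat J_{R_z}$. By the telescoping identity, this function also has mean $L_i$. All our proofs apply unchanged if it is used as $\hat L_i$.

### A.3 Proof of Lemma 3

We omit the index $i$.

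**The exact gradient.** By Lemma 2, the lower-level objective is strongly convex. Its minimizer $\eta^*$ is the fixed point of the $\kappa$-contraction
$$T(z,\eta)=\omega-\lambda^{-1}\nabla_\eta G(\theta,\eta),$$
which belongs to $\Lambda^2$. Lemma 1(a) gives $\eta^*\in\Lambda^2$. Thus $\Phi\in\Lambda^2$, and the task objective in (2) belongs to $\Lambda^1$. It is bounded because $L$ is.

Put $w^*=(\theta,\eta^*)$. Differentiating $\eta^*=T(z,\eta^*)$ yields
$$\nabla\Phi=\big(\nabla_\theta L(w^*)-\nabla^2_{\theta\eta}G(w^*)x^*,\ \lambda x^*\big),\qquad x^*=\big(\lambda I+\nabla^2_{\eta\eta}G(w^*)\big)^{-1}\nabla_\eta L(w^*).\tag{11}$$
Here $x^*$ is the fixed point of $U(z,x)=\lambda^{-1}\big(\nabla_\eta L(w^*)-\nabla^2_{\eta\eta}G(w^*)x\big)$.

**The inner loops.** Let $(g,\ell)$ be any of $(\hat G^{\rm tr},\hat L^{\rm tr})$, $(\hat G^{\rm eval},\hat L^{\rm eval})$ and $(\hat G^{\rm tr},L)$. By Lemma 2, loop (4) iterates a $\kappa$-contraction $\hat T\approx T$. The initial error $\omega-\eta^*=\nabla_\eta G(w^*)/\lambda$ is bounded, so Lemma 1(c) gives $\eta_K\approx\eta^*$.

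Loop (5) iterates a $\kappa$-contraction $\hat U$. Both $U(z,x)$ and $\hat U(z,x)$ have norm at most $C+\kappa\|x\|$. They therefore preserve the open ball $Y$ of radius $1+C/(1-\kappa)$ about $0$, which contains $x^*$. On $\mathbb R^d\times Y$, Lemmas 2 and 1(b) give $\hat U\approx U$, so $x_{\bar K}\approx x^*$ by Lemma 1(c). Comparing (6) with (11), we conclude that $p[g,\ell]$ is bounded and
$$p[g,\ell]\approx\nabla\Phi.\tag{12}$$
Boundedness and membership in $\Lambda^1$ did not use the sample sizes, so they also hold for $p^{\rm h}$.

**The finite difference.** The vector $\hat v$ is bounded, and $\hat v\approx v$ by (12) and Lemma 1(b). Since $p^{\rm h}$ is $C$-Lipschitz, (7) gives $\|\hat h\|\le C$.

By (4)–(6), $p[g,\ell]$ is linear in $\nabla\ell(w)$, and $w$ does not depend on $\ell$. Averaging (7) over the independent third data set therefore replaces $p^{\rm h}$ by $\bar p=p[\hat G^{\rm tr},L]$. Since $D\bar p$ is $C$-Lipschitz,
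$$\frac{\bar p(z+\delta\Pi\hat v)-\bar p(z-\delta\Pi\hat v)}{2\delta}=\frac12\int_{-1}^1D\bar p(z+t\delta\Pi\hat v)\,\Pi\hat v\,dt=D\bar p(z)\Pi\hat v+O(\delta).$$
Subtracting (3) and using (12), we obtain
$$\|E\hat h(z)-\nabla F_i(z)\|\le C\big(E\|\hat v-v\|+E\|D\bar p(z)-\nabla^2\Phi(z)\|+\delta\big)=O(b).\qquad∎$$

### A.4 Proof of Theorem 1

Let $E_n$ denote expectation conditional on $z_n$, and put $\bar h_n=E_nh_n$. Lemma 3 and the independence of the $B$ draws give
$$\|\bar h_n\|\le C,\qquad\|\bar h_n-\nabla F(z_n)\|\le Cb,\qquad E_n\|h_n\|^2\le\|\bar h_n\|^2+C/B.$$
Let $C_F>0$ be a Lipschitz constant of $\nabla F$, as provided by Lemma 3. Then
$$\begin{aligned}2\big(E_nF(z_{n+1})-F(z_n)\big)&\le-2a_n\langle\nabla F(z_n),\bar h_n\rangle+C_Fa_n^2E_n\|h_n\|^2\\&\le-a_n\|\nabla F(z_n)\|^2+Ca_nb^2+Ca_n^2/B+a_n(C_Fa_n-1)\|\bar h_n\|^2,\end{aligned}$$
where we used $-2\langle x,y\rangle=\|x-y\|^2-\|x\|^2-\|y\|^2$. Since $F$ is bounded, summation gives a constant $C_0$ with
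$$\sum_{n<N}a_nE\|\nabla F(z_n)\|^2\le C_0\Big[1+\sum_{n<N}\Big(a_nb^2+\frac{a_n^2}B+a_n(C_Fa_n-1)_+\Big)\Big].\tag{13}$$
Put $S_N=\frac1N\sum_{n<N}E\|\nabla F(z_n)\|^2$. By Jensen's inequality, it suffices to prove $\sqrt{S_N}\le\epsilon+O(b)$.

(i) The last two summands in (13) are $O(a_n^2)$, and $\sum_na_n^2\le\sum_n(n+1)^{-2\rho}<\infty$. Also, $a_n\ge\bar\alpha N^{-\rho}$ for $n<N$, and $\sum_{n<N}a_n\le\bar\alpha N^{1-\rho}/(1-\rho)$. Dividing (13) by $\bar\alpha N^{1-\rho}$ gives
$$S_N\le\frac{C_\rho}{\bar\alpha N^{1-\rho}}+C_\rho b^2.$$
For $N$ as in (9), this is at most $(\epsilon+b)^2+C_\rho b^2$, as required. The inequality in (9) follows from $(\epsilon+b)^2\ge\epsilon^{2(1-\rho)}b^{2\rho}$.

(ii) Take $c_0=\min\{1/C_F,1/(2C_0)\}$ and $a=c_0\min\{1,B\epsilon^2\}$. The last summand in (13) vanishes, and $C_0a/B\le\epsilon^2/2$. Hence $S_N\le\epsilon^2+C_0b^2$ whenever $N\ge2C_0/(a\epsilon^2)$. ∎

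### A.5 Proof of Proposition 1

Choose $\nu>1$ with $\sigma=(1-\rho)\nu/(\nu+1)$. Take one task, one state, actions $\{0,1\}$, $\gamma=\frac12$ and $\alpha=0$. The expert always plays action $1$. Let
$$c_\omega=0,\qquad r_\theta(a)=a\,u(\theta),\qquad u(\theta)=\int_0^\theta(1+t^2)^{-\nu/2}dt,\qquad\theta_0=1.$$
The function $u$ and its first four derivatives are bounded, so Assumption 1 holds.

All demonstrations coincide, and $F=L=\hat L=2\log(1+e^{-u(\theta)})$. In (5), $x_j=0$ for all $j$. The algorithm is therefore exactly $\theta_{n+1}=\theta_n-a_nF'(\theta_n)$, regardless of $B,K,\bar K,\delta$ and the sample sizes.

For $\theta\ge1$ and a constant $c_1>0$ depending only on $\nu$,
$$c_1\theta^{-\nu}\le-F'(\theta)=\frac{2u'(\theta)}{1+e^{u(\theta)}}\le\theta^{-\nu}.$$
Thus $1\le\theta_n\le\theta_{n+1}\le\theta_n+a_n\theta_n^{-\nu}\le2\theta_n$. The mean value theorem gives
$$\theta_{n+1}^{\nu+1}-\theta_n^{\nu+1}\le(\nu+1)2^\nu(n+1)^{-\rho}.$$
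Summing, we obtain $\theta_n^{\nu+1}\le c_2(n+1)^{1-\rho}$, where $c_2$ depends only on $\nu$ and $\rho$. Hence $|F'(\theta_n)|\ge c_1\theta_n^{-\nu}\ge c(n+1)^{-\sigma}$. ∎

### A.6 Distinctions from the original proof

Sections A.1–A.4 replace Appendices A.2, A.3 and A.5–A.9 of Liu & Zhu (2024). They also avoid three gaps in that argument.

- Their Appendix A.9 introduces a function whose gradient is the approximate hyper-gradient, without showing that such a function exists. We apply the descent inequality to $F$ itself.
- Their Appendix A.8 does not account for the division of the inner-loop errors by $\delta$. The derivative estimate in (12) shows that no factor $1/\delta$ is lost.
- The end of their Appendix A.9 derives a necessary condition on $N$ for their bound to be at most $\epsilon$, and then uses it as a sufficient one. This produces the count that Proposition 1 refutes and (9) replaces.
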